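# A Short Proof of Consistency for the Second Order Signature MMD

Claude

*Autonomous unpublished manuscript*

## Abstract

The second order maximum mean discrepancy (MMD) of Salvi, Lemercier, Liu, Horvath, Damoulas and Lyons compares stochastic processes through the predictions they make about their own futures. Their main statistical theorem asserts that an empirical estimator of it is consistent. We give a short proof based on one inequality for the eigenvalues of a Gram matrix and a Lipschitz bound for the signature. The proof covers the estimator computed from exact predictions, and the estimator computed by ridge regression under the hypothesis from which that regression formula was derived. If the regression outputs are clipped to a ball, it covers all processes, under a weaker condition on the regularization parameter than the original proof uses. We also show that some such qualification is necessary: with neither clipping nor a hypothesis on the process, the ridge estimator can diverge.

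## 1 Introduction

Kernel mean embeddings (KMEs) represent probability distributions as points of a Hilbert space. Salvi et al. [1] apply this idea twice to a stochastic process. They first embed its conditional law at each time, which gives a random path in a Hilbert space, and then embed the law of that path. The distance between two such embeddings is the *second order MMD*. Their consistency theorem [1, Thm. 3] says that it can be estimated from sample paths.

The proof in [1, App. D] starts from a universal consistency theorem for vector-valued regression [2, Thm. 3.4]. It transfers this convergence to the second embedding by means of almost surely convergent subsequences, Egorov's theorem, the de la Vallée-Poussin criterion and uniform integrability.

Our starting point is that the estimator evaluates each regression *only at the paths on which it was trained*. No generalization theorem is therefore needed. The regression is multiplication by a symmetric matrix, and its error can be read off the eigenvalues (Lemma 1). A Lipschitz bound then gives consistency (Theorem 1).

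The statement needs one correction. The proof in [1] bounds the norm of a signature by a universal constant times the length of the path. This bound fails, since a straight segment of length $L$ has signature norm at least $L^k/k!$ for every $k$. A few very large fitted values can consequently dominate the estimator. **Read as a claim about unmodified ridge regression and arbitrary processes, the theorem is false** (Theorem 3). We prove it in the following three forms.

| Predictions used | Hypothesis on the processes | Regularization $\lambda\to0$ with |
|---|---|---|
| exact, as in the formula displayed in [1, Sec. 3.4] | none | not applicable |
| ridge regression, clipped | none | $m\lambda\to\infty$ |
| ridge regression, unmodified | that of [1, App. A] | $m\lambda^2\to\infty$ |

Here $m$ is the sample size. The original proof inherits the condition $m\lambda^2\to\infty$ from [2].

### 1.1 Related work

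Higher order signature discrepancies originate in the work of Bonnier, Liu and Oberhauser [3] on adapted topologies. The estimator studied here is that of [1]. A consistency statement also appears in [4, Thm. 3.4], where it is applied to optimal stopping. We have not compared its hypotheses or proof with ours, and our criticism concerns [1] only. Out-of-sample guarantees for ridge regression with the signature kernel are given in [5].

The ingredients of our argument are known. The in-sample bias–variance calculation for ridge regression is classical [6], and Lemma 1 is a Hilbert-valued version, with an approximation term, of the fixed-design bound of Shah and Peters [7]. Clipping a regression estimate is standard [8]. Chevyrev and Oberhauser [9] control the growth of signatures by a related normalization. Splitting the error of a plug-in mean embedding into an in-sample error and an i.i.d. average is also familiar; see [10, Lemma 5] for embeddings of residuals. Our contribution is to show that these tools suffice for the second order MMD, and to give the counterexample.

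## 2 Preliminaries

We use the compact, discrete time setting of [1]. Paths are defined on $[0,T]$ and are linear between the times $0,1,\dots,T$. We fix a compact set $\mathcal X(V)$ of such paths with values in a separable Hilbert space $V$.

### 2.1 The signature transform and its kernel

The *signature* of a path $z$ in a Hilbert space $E$ is

$$
\mathcal S(z)=\Big(\int_{0<s_1<\dots<s_k<T}\dot z_{s_1}\otimes\dots\otimes\dot z_{s_k}\,ds\Big)_{k\ge0}\in\bigoplus_{k\ge0}E^{\otimes k},
$$

and the *signature kernel* is $k_{\mathcal S}(z,z')=\langle\mathcal S(z),\mathcal S(z')\rangle$. If $z$ and $z'$ stay in the ball of radius $B$ about the origin, and $\delta=\max_{t=0,\dots,T}\|z_t-z'_t\|$, then

$$
\|\mathcal S(z)\|\le e^{2BT},\qquad \|\mathcal S(z)-\mathcal S(z')\|\le 2Te^{2BT}\delta. \tag{1}
$$

Indeed, the $k$-th integrand has norm at most $(2B)^k$. Replacing its factors one at a time changes it by at most $2k\delta(2B)^{k-1}$. Multiply by the volume $T^k/k!$ of the simplex and sum over $k$.

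We write $H=\bigoplus_kV^{\otimes k}$ and identify $k_{\mathcal S}(x,\cdot)$ with $\mathcal S(x)$, which preserves all inner products. By (1),

$$
R=\sup\{\|\mathcal S(x_{[0,t]})\|:x\in\mathcal X(V),\ t=0,\dots,T\}<\infty .
$$

The signature kernel is taken to be characteristic in [1]. We use only the consequence that $\mathcal S(x_{[0,t]})$ determines $x_{[0,t]}$ for $x\in\mathcal X(V)$. This holds under the usual convention that paths have a common starting point and include time as a coordinate.

### 2.2 Stochastic processes and their predictions

A stochastic process $X$ is a random element of $\mathcal X(V)$, equipped with its natural filtration. Its *predictive KME* is the $H$-valued path

$$
\widetilde X_t=\mathbb E[\mathcal S(X)\mid X_{[0,t]}],\qquad t=0,\dots,T,
$$

which stays in the ball of radius $R$. The *second order KME* and *MMD* are

$$
\mu^2_X=\mathbb E\,\mathcal S(\widetilde X),\qquad \mathcal D(X,Y)=\|\mu_X^2-\mu_Y^2\|.
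$$

The latter is denoted $\mathcal D^2_{\mathcal S}(X,Y)$ in [1].

Predictions can be approximated by linear functions of the signature of the past:

$$
\inf_G\ \mathbb E\|\widetilde X_t-G\,\mathcal S(X_{[0,t]})\|^2=0, \tag{2}
$$

where $G$ ranges over bounded finite rank operators on $H$. To see this, recall that a product of two scalar iterated integrals is a sum of iterated integrals (the shuffle identity). Their linear span is thus an algebra of continuous functions of $x_{[0,t]}$ that contains the constants and separates points. By Stone–Weierstrass it is dense in the continuous functions, hence in $L^2$ of the law of $X_{[0,t]}$. Now truncate $\widetilde X_t$ in an orthonormal basis and approximate each remaining coordinate.

## 3 Estimating the second order MMD

### 3.1 The estimator

Let $x^1,\dots,x^m$ be independent copies of $X$, and let $y^1,\dots,y^n$ be independent copies of $Y$. The *exact predictions*

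$$
\widetilde x^i_t=\mathbb E[\mathcal S(x^i)\mid x^i_{[0,t]}]
$$

form independent copies of $\widetilde X$. In [1, App. A.2 and B.2] they are approximated by the *ridge predictions*

$$
\widehat x^i_t=\sum_{j=1}^m[A_t]_{ij}\,\mathcal S(x^j),\qquad A_t=K_t(K_t+m\lambda I)^{-1},\qquad [K_t]_{ij}=k_{\mathcal S}(x^i_{[0,t]},x^j_{[0,t]}).
$$

Here $\lambda=\lambda_X>0$ is deterministic and may depend on the sample sizes. The sample from $Y$ is treated in the same way, with a parameter $\lambda_Y$ that may equal $\lambda_X$.

For a fixed $B\ge R$, the *clipped predictions* are $\Pi_B\widehat x^i_t$, where $\Pi_Bh=h/\max(1,\|h\|/B)$ is the projection onto the ball of radius $B$. Clipping only rescales the inner products computed by the algorithm of [1], using norms that it already computes.

For any of these three choices, let $u_i$ and $v_j$ be the signatures of the prediction paths attached to $x^i$ and $y^j$. The estimator of the squared MMD is

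$$
U=\frac{\sum_{i\ne j}\langle u_i,u_j\rangle}{m(m-1)}-\frac{2\sum_{i,j}\langle u_i,v_j\rangle}{mn}+\frac{\sum_{i\ne j}\langle v_i,v_j\rangle}{n(n-1)} . \tag{3}
$$

Since $U$ may be negative, we set $\widehat{\mathcal D}=\sqrt{\max(U,0)}$.

### 3.2 Consistency

For $h=(h^1,\dots,h^m)\in H^m$ write $\|h\|_m^2=\frac1m\sum_i\|h^i\|^2$.

**Lemma 1.** *For every $t$, every $\lambda>0$ and every bounded finite rank operator $G$ on $H$,*

$$
\big(\mathbb E\|\widehat x_t-\widetilde x_t\|_m^2\big)^{1/2}\le\frac{R^2}{2\sqrt{m\lambda}}+\big(\mathbb E\|\widetilde X_t-G\,\mathcal S(X_{[0,t]})\|^2\big)^{1/2}+\frac{\sqrt\lambda}{2}\|G\|_{\mathrm{HS}} .
$$

*In particular, the left-hand side tends to $0$ if $\lambda\to0$ and $m\lambda\to\infty$.*

**Theorem 1.** *Let $X,Y$ be any two stochastic processes. Use either exact predictions, or clipped predictions with $\lambda_X,\lambda_Y\to0$ and $m\lambda_X,\,n\lambda_Y\to\infty$. Then*

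$$
\mathbb E\,|\widehat{\mathcal D}-\mathcal D(X,Y)|\to0\qquad\text{as }m,n\to\infty .
$$

*In particular, $\widehat{\mathcal D}\to\mathcal D(X,Y)$ in probability.*

Both statements are proved in Appendix A.

### 3.3 Removing the clipping

The regression formula is derived in [1, App. A] from the assumption that conditional expectation maps RKHS functions to RKHS functions. In the present notation this reads:

> **(W)** For every $t$ and every $h\in H$ there is $g\in H$ such that $\langle h,\widetilde X_t\rangle=\langle g,\mathcal S(X_{[0,t]})\rangle$ almost surely.

**Theorem 2.** *Suppose that $X$ and $Y$ satisfy (W), that $\lambda_X,\lambda_Y\to0$, and that $m\lambda_X^2,\,n\lambda_Y^2\to\infty$. Then the estimator with unmodified ridge predictions converges to $\mathcal D(X,Y)$ in probability.*

Condition (W) is not among the hypotheses of [1, Thm. 3]. The next result shows that it cannot simply be omitted.

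**Theorem 3.** *Let $\lambda_m\to0$ and $m\lambda_m\to\infty$, and take $n=m$ and $\lambda_X=\lambda_Y=\lambda_m$. There are processes $X,Y$ as in Section 2, with $V=\mathbb R^2$ and $T=2$, for which the estimator with unmodified ridge predictions tends to infinity in probability along a subsequence.*

This includes every regularization sequence admitted by the original proof. Theorem 2 is proved in Appendix A. Theorem 3 is proved in Appendix B and is not used in the consistency proofs.

## 4 Applications

Every finitely supported process satisfies (W), because a dense subspace of a finite-dimensional $L^2$ space is the whole space. Theorem 2 therefore applies to the processes in the two-sample experiment of [1, Sec. 4.1]. For distribution regression, [1] uses the kernel $\exp(-\mathcal D(X,Y)^2/\sigma)$. By Theorem 1, clipped predictions estimate every entry of its Gram matrix consistently, for arbitrary input processes in the setting of Section 2.

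## 5 Conclusion

Consistency of the second order MMD estimator follows from an in-sample error bound for ridge regression, provided the predictions stay bounded. They do so if they are exact, if they are clipped, or, with probability tending to one, if (W) holds. Without such control the estimator can diverge.

## 6 Future work

The process in Theorem 3 depends on the regularization sequence. We do not know whether tuning $\lambda$ to the law or to the data can replace clipping. For orders above two, the algorithm of [1] regresses on estimated paths. Its Gram matrices then depend on the regression noise, so Lemma 1 does not apply directly.

# Appendix

Part A contains the consistency proofs and Part B the counterexample. When $t$ is fixed we write $A=A_t$, $K=K_t$ and

$$
\varphi^i=\mathcal S(x^i_{[0,t]}),\qquad \varepsilon^i=\mathcal S(x^i)-\widetilde x^i_t .
$$

We define $\Phi:H\to\mathbb R^m$ by $(\Phi g)_i=\langle g,\varphi^i\rangle$, so that $K=\Phi\Phi^*$. A real $m\times m$ matrix acts on $H^m$ by forming linear combinations of the entries, with the same operator norm as on $\mathbb R^m$.

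## A Proofs of consistency

**Proof of Lemma 1.** Since $\widehat x_t=A(\widetilde x_t+\varepsilon)$,

$$
\widehat x_t-\widetilde x_t=A\varepsilon-(I-A)(\widetilde x_t-G\varphi)-(I-A)G\varphi, \tag{4}
$$

where $G\varphi=(G\varphi^i)_i$. Each eigenvalue $\kappa\ge0$ of $K$ satisfies $(\kappa+m\lambda)^2\ge4\kappa m\lambda$. Hence

$$
A^2\preceq\frac{K}{4m\lambda},\qquad 0\preceq I-A\preceq I,\qquad (I-A)K(I-A)\preceq\frac{m\lambda}{4}I .
$$

These three inequalities bound the three terms of (4), in order.

1. Condition on $x^1_{[0,t]},\dots,x^m_{[0,t]}$. Then $A$ is fixed, and the $\varepsilon^i$ are independent and centred with second moments at most $R^2$. As $\operatorname{tr}K\le mR^2$,
$$
\mathbb E\|A\varepsilon\|_m^2\le\frac{R^2}{m}\,\mathbb E\operatorname{tr}A^2\le\frac{R^4}{4m\lambda}.
$$

2. The second term has mean square at most
$$
\mathbb E\|\widetilde x_t-G\varphi\|_m^2=\mathbb E\|\widetilde X_t-G\,\mathcal S(X_{[0,t]})\|^2 .
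$$

3. The third inequality says that $\|(I-A)\Phi\|^2\le m\lambda/4$. For an orthonormal basis $(h_k)$ of $H$,
$$
\|(I-A)G\varphi\|_m^2=\frac1m\sum_k\|(I-A)\Phi G^*h_k\|^2\le\frac\lambda4\|G\|_{\mathrm{HS}}^2 .
$$

The triangle inequality gives the stated bound. For the last assertion, pass to the limit with $G$ fixed and then apply (2). ∎

**Proof of Theorem 1.** Put $L=e^{2BT}$, and let $\bar u,\bar v$ be the averages of the $u_i$ and of the $v_j$. Consider clipped predictions. The map $\Pi_B$ is 1-Lipschitz and fixes $\widetilde x^i_t$, so (1) gives

$$
\|u_i-\mathcal S(\widetilde x^i)\|\le2TL\sum_{t=0}^T\|\widehat x^i_t-\widetilde x^i_t\| .
$$

The vectors $\mathcal S(\widetilde x^i)$ are i.i.d., with mean $\mu_X^2$ and norm at most $L$. Their average therefore has mean square error at most $L^2/m$. By Cauchy–Schwarz and Lemma 1,

$$
\mathbb E\|\bar u-\mu^2_X\|\le2TL\sum_{t=0}^T\mathbb E\|\widehat x_t-\widetilde x_t\|_m+\frac{L}{\sqrt m}\longrightarrow0 .
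$$

For exact predictions the sum is absent. In the same way $\mathbb E\|\bar v-\mu_Y^2\|\to0$.

Finally, (3) can be rewritten as

$$
U=\|\bar u-\bar v\|^2-\frac{\frac1m\sum_i\|u_i-\bar u\|^2}{m-1}-\frac{\frac1n\sum_j\|v_j-\bar v\|^2}{n-1},
$$

and both numerators are at most $L^2$. Hence

$$
|\widehat{\mathcal D}-\mathcal D(X,Y)|\le\|\bar u-\mu_X^2\|+\|\bar v-\mu_Y^2\|+L\sqrt{\tfrac1{m-1}+\tfrac1{n-1}} .
$$

Taking expectations completes the proof. ∎

**Proof of Theorem 2.** By Theorem 1, it suffices to find a fixed $B\ge R$ for which clipping changes nothing with probability tending to one.

Fix $t$. In (W), choose $g$ orthogonal to the closed subspace $\{g':\langle g',\mathcal S(X_{[0,t]})\rangle=0\text{ a.s.}\}$. This makes $h\mapsto g$ a well-defined linear map with closed graph, hence a bounded operator. Let $G$ be its adjoint. Testing against a countable basis gives $\widetilde x^i_t=G\varphi^i$ almost surely.

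Define the operators

$$
C=\frac1m\sum_j\langle\varphi^j,\cdot\rangle\,\varphi^j,\qquad M=\frac1m\sum_j\langle\varphi^j,\cdot\rangle\,\varepsilon^j .
$$

The identity $A=\Phi(\Phi^*\Phi+m\lambda)^{-1}\Phi^*$ reads $A_{ij}=\frac1m\langle\varphi^j,(C+\lambda)^{-1}\varphi^i\rangle$. It follows that

$$
\widehat x^i_t=(GC+M)(C+\lambda)^{-1}\varphi^i,\qquad\text{so}\qquad\max_i\|\widehat x^i_t\|\le R\|G\|+\frac{R\|M\|}{\lambda}.
$$

The summands of $M$ are independent and centred, so $\mathbb E\|M\|_{\mathrm{HS}}^2\le R^4/m$. Thus $\|M\|/\lambda\to0$ in probability. Any $B\ge R$ that exceeds $R\|G\|$ for all $t$ and for both processes has the required property. ∎

## B The counterexample

The idea is to place two frequent, nearby histories with different futures. The regression becomes steep between them, and it extrapolates this slope to a third, rare history.

**Proof of Theorem 3.** For $(\xi,\eta)\in[0,1]^2$, let $x^{\xi,\eta}$ be the path through $(0,0)$, $(1,\xi)$, $(2,\eta)$. These paths form $\mathcal X(\mathbb R^2)$, and we identify each with its parameter $(\xi,\eta)$. Let $Y=x^{0,0}$ be deterministic.

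Let $e_0,e_1$ be the standard basis of $\mathbb R^2$, and put $\ell=e_1$ and $\ell'=e_1\otimes e_0-\frac12e_1$. Direct integration gives

$$
\langle\ell,\mathcal S(x^{\xi,\eta})\rangle=\eta,\qquad\langle\ell',\mathcal S(x^{\xi,\eta})\rangle=\xi .
$$

The signature up to time 1 is $\psi(\xi)=\sum_k(e_0+\xi e_1)^{\otimes k}/k!$, a smooth $H$-valued function of $\xi$. Since $\langle k!\,e_1^{\otimes k},\psi(\xi)\rangle=\xi^k$, every polynomial has the form $\langle w,\psi(\cdot)\rangle$.

We use the variational form of ridge regression. For $h\in H$ and fixed $t$, we have $\langle h,\widehat x^i_t\rangle=\langle w,\varphi^i\rangle$, where $w$ minimizes

$$
J(w)=\frac1m\sum_i\big(\langle h,\mathcal S(x^i)\rangle-\langle w,\varphi^i\rangle\big)^2+\lambda\|w\|^2 .
$$

Call a law on $[0,1]^2$ *admissible* if it is finitely supported, its atoms have distinct first coordinates, and $(0,0)$ and $(1,0)$ are among them.

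**Claim.** *Let $\nu$ be admissible and $0<p<1/4$. Write $\lambda=\lambda_m$ and $a=\lambda^{1/3}$. There is $b>0$ such that*

$$
\nu^{(m)}=(1-p-\lambda)\,\nu+p\,\delta_{(a,1)}+\lambda\,\delta_{(b,0)}
$$

*is admissible for large $m$, and $U\to\infty$ in probability when $x^1,\dots,x^m$ are drawn from $\nu^{(m)}$.*

Below, $c$ and $C$ denote positive constants that depend only on $\nu$ and $p$ and may change from line to line. We take $b$ smaller than every positive first coordinate of an atom of $\nu$, and $m$ large depending on $b$. Then $\nu^{(m)}$ is admissible.

By Chebyshev's inequality and $m\lambda\to\infty$, the following event has probability tending to one: the atom $(b,0)$ occurs $N\in[m\lambda/2,\,2m\lambda]$ times, and every other atom occurs at least $cm$ times. We work on this event.

Let $z$ be the ridge prediction path attached to $(b,0)$, and put $\alpha_s=\langle\ell,z_s\rangle$ and $\beta_s=\langle\ell',z_s\rangle$.

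*Step 1: $\alpha_1$ is large.* Take $h=\ell$ and $t=1$. Let $Q$ be a polynomial with $Q(\xi)=\eta$ at all atoms of $\nu$. Let $P$ be the monic polynomial with simple roots exactly at their first coordinates, so that $|P(a)|\ge ca$. The polynomial

$$
Q+\frac{1-Q(a)}{P(a)}\,P
$$

fits every atom of $\nu^{(m)}$ except possibly $(b,0)$. It is represented by a vector of norm at most $C/a$, so its error at $(b,0)$ is also at most $C/a$. The minimizer therefore satisfies $J(w)\le C\lambda/a^2=Ca$.

Consequently $\|w\|\le C/a$, and $f=\langle w,\psi(\cdot)\rangle$ satisfies $f(0)=o(1)$, $f(a)=1+o(1)$ and $|f''|\le C/a$ on $[0,1]$. By the remainder formula for linear interpolation at $0$ and $a$, for some $\theta\in[0,b]$,

$$
\alpha_1=f(b)=f(0)+b\,\frac{f(a)-f(0)}a+\frac{b(b-a)}2f''(\theta)\ge\frac{b-Cb^2-o(1)}a .
$$

For small fixed $b$ and large $m$, this gives $\alpha_1\ge b/(2a)$.

*Step 2: the other coordinates are bounded.* At time 0 the ridge prediction is the sample mean of the signatures divided by $1+\lambda$. Since $(1,0)$ occurs at least $cm$ times, we get $0\le\alpha_0\le1$ and $c\le\beta_0\le1$.

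The regressions defining $\alpha_2,\beta_1,\beta_2$ are fitted exactly by the vectors $\ell,e_1,\ell'$ respectively. Their minimizers thus satisfy $J(w)\le C\lambda$ and $\|w\|\le C$, so $|\alpha_2|,|\beta_1|,|\beta_2|\le C$.

For the last of these regressions, the function $s\mapsto\langle w,\mathcal S(x^{s,0})\rangle$ is $o(1)$ at $s=0$, because $J(w)\to0$. It is $C$-Lipschitz by (1). Hence $|\beta_2|\le Cb+o(1)$. We now fix $b$ so small that Step 1 applies and $\beta_0-\beta_2\ge c$ for large $m$.

*Step 3: the rare paths dominate.* As $\alpha$ and $\beta$ are affine on $[0,1]$ and on $[1,2]$,

$$
\langle\ell^{\otimes4}\otimes\ell',\mathcal S(z)\rangle=\frac1{4!}\int_0^2(\alpha_s-\alpha_0)^4\,d\beta_s=\frac{\beta_2-\beta_0}{5!}\,\alpha_1^4+O(\alpha_1^3),
$$

where the tensor on the left belongs to $H^{\otimes5}$. Thus $\|\mathcal S(z)\|\ge c(b/a)^4$, and

$$
r:=\frac Nm\|\mathcal S(z)\|\ge\frac{cb^4}{a}\longrightarrow\infty .
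$$

Equal sample paths receive equal predictions, and $\|\widehat x_t\|_m\le R$ because $\|A_t\|\le1$. So the predictions at each atom occurring at least $cm$ times have norm at most $R/\sqrt c$. The same holds for the sample from $Y$. By (1), all signatures in (3) other than the $N$ copies of $\mathcal S(z)$ have norm at most $C$. Since $N\ge2$ for large $m$,

$$
U\ge\frac{N(N-1)}{m(m-1)}\|\mathcal S(z)\|^2-Cr-C\ge\frac{r^2}2-Cr-C\longrightarrow\infty .
$$

This proves the claim.

*Step 4: a single law.* Start from any admissible $\nu_0$ and set $m_0=1$. Given $\nu_{j-1}$ and $m_{j-1}$, apply the claim with $p_j=2^{-j-2}/m_{j-1}$. It provides $m_j>m_{j-1}$ with $\lambda_{m_j}\le p_j$ and an admissible law $\nu_j=\nu_{j-1}^{(m_j)}$ such that, for $m_j$ samples from $\nu_j$,

$$
\mathbb P(\widehat{\mathcal D}\ge j)\ge1-2^{-j}.
$$

The total variation distance between $\nu_j$ and $\nu_{j-1}$ is at most $2p_j$. Hence $\nu_j$ converges to a law $\nu_\infty$, whose distance from $\nu_j$ is at most $\sum_{k>j}2p_k\le2^{-j}/m_j$. The laws of samples of size $m_j$ from $\nu_j$ and from $\nu_\infty$ then differ by at most $2^{-j}$.

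Let $X$ have law $\nu_\infty$. At sample size $m_j$ we obtain $\mathbb P(\widehat{\mathcal D}\ge j)\ge1-2^{1-j}$, whereas $\mathcal D(X,Y)\le2e^{2RT}$ by (1). ∎
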